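# The Effective Branching Factor of Trajectory Sampling When Branching Is Polynomial in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

An expectimax tree with $A$ actions and $B$ outcomes per action has branching factor $AB$, and Monte Carlo tree search uses state aggregation to reduce $B$. We ask how much of this product must be paid by a planner that samples trajectories from the root. Let $d$ be the depth, let $\varepsilon$ be the accuracy for returns in $[0,1]$, and let $H=d/\ln(1/\varepsilon)$. For large $H$, with $A$ and $B$ between two fixed positive powers of $H$, we prove that the minimax number of trajectories is $(\max\{A,B\kappa\}\,H^{o(1)})^d$, where $\kappa$ solves $\prod_{j\ge1}\max\{1,A/\kappa^j\}=H$. When $A\ge H^2$, the effective branching factor is thus $\max\{A,AB/H\}$. When $A=B=H$, it is $A^{4/3}$. In the same regime, we obtain the worst-case cost of searching with an abstraction of a given size, and the leading term of the accuracy exponent for discounted planning.

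## Introduction

Many Monte Carlo tree search (MCTS) algorithms, including UCT (Kocsis and Szepesvári 2006), learn about a decision problem only by running trajectories from the current state. They face two kinds of branching: a choice among $A$ actions, and a random draw among $B$ outcomes. Hostetler, Fern, and Dietterich (2014) showed that state aggregation can safely reduce the second kind. An ideal abstraction needs only $A$ classes, so that the abstract tree has branching factor $A^2$.

To know what such a reduction is worth, we need to know what the search costs as a function of $A$ and $B$. Existing worst-case guarantees for trajectory sampling scale with the size $(AB)^d$ of the tree (Feldman and Domshlak 2014; Jonsson et al. 2020). The standard lower bound scales with $A^d$ and uses no stochastic branching (Krishnamurthy, Agarwal, and Langford 2016).

In this paper, we determine the base of the exponential when $A$ and $B$ are polynomially related to the *effective horizon* $H=d/\ln(1/\varepsilon)$. Up to a factor $H^{o(1)}$, it is $\max\{A,B\kappa\}$, where $\kappa>1$ is defined by

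$$\prod_{j\ge1}\max\{1,A/\kappa^j\}=H.\tag{1}$$

Throughout this regime the base is polynomially smaller than $AB$. When $B\ge A$, it is also polynomially larger than both $A$ and $B$. The two kinds of branching therefore multiply in part, and (1) gives the extent to which they do.

For the lower bound, we construct subtrees of low value that imitate subtrees of high value. For the upper bound, we give a recursive algorithm that uses cheap searches to decide where to run expensive ones. The two arguments arrive at (1) separately. Our results are asymptotic and count trajectories only. The constants are very large, and we do not propose the algorithm for practical use.

## Background

### Trajectory Sampling in Expectimax Trees

In a tree of depth $d$, the planner alternates between choosing one of $A$ actions and observing an outcome. After its $d$-th action it observes a return in $[0,1]$. Each history and action has at most $B$ possible outcomes. The outcome and return distributions are unknown and may depend on the whole history. Every trajectory starts at the root, and the planner may adapt to everything that it has seen.

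A *node* is a history that ends in an action. We add a root node whose only outcome is the start state. The value of a leaf is its mean return, and

$$V(s)=\sum_o P(o\mid s)\max_a V(s,o,a).$$

Let $n^*(A,B,d,\varepsilon)$ be the least number of trajectories with which some planner, in every such tree, outputs an $\varepsilon$-optimal first action with probability at least $3/4$.

### Abstract Trees

An abstraction $\chi$ maps ground states to a set $\mathcal X$ of classes. A planner that looks only at these classes samples from a tree of the above form with $B=|\mathcal X|$. Hostetler, Fern, and Dietterich (2014) call $\chi$ *$(p,q)$-consistent* if ground trajectories with the same abstract history have a common $p$-optimal action, and have optimal values within $q$ of one another.

## Optimality Results

Write $\beta=\max\{A,B\kappa\}$. The product in (1) equals the largest of the partial products $A^j/\kappa^{j(j+1)/2}$, so

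$$\kappa=\max_{j\ge1}\,(A^j/H)^{2/(j(j+1))}.\tag{2}$$

**Theorem 1.** *For every $C\ge1$ and $\delta>0$ there is an $H_0$ such that the following holds. Suppose that $0<\varepsilon\le1/2$, that $H=d/\ln(1/\varepsilon)\ge H_0$, and that $H^{1/C}\le A,B\le H^C$. Then*

$$(\beta H^{-\delta})^d\le n^*(A,B,d,\varepsilon)\le(\beta H^{\delta})^d.$$

*The upper bound also holds for finding an entire $\varepsilon$-optimal randomized policy.*

The next two sections prove the two inequalities. For $B=A$, formula (2) gives these values.

| $A=B$ | $H^{1/2}$ | $H$ | $H^2$ | $H^4$ |
|---|---|---|---|---|
| $\beta$ | $A^{6/5}$ | $A^{4/3}$ | $A^{3/2}$ | $A^{7/4}$ |

**Corollary 1.** *Assume the conditions of Theorem 1 with $B=|\mathcal X|$. Given a $(p,q)$-consistent abstraction, $(\beta H^\delta)^d$ trajectories suffice to find a $(dp+\varepsilon)$-optimal ground policy with probability $3/4$. In the worst case $(\beta H^{-\delta})^d$ are needed for an $\varepsilon$-optimal first action, even if $p=q=0$.*

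*Proof.* Playing the common $p$-optimal action at each abstract history loses at most $dp$, so we can apply the upper bound to the abstract tree. For the lower bound, label each state of a hard tree by its last outcome. Each abstract history then contains one ground trajectory. □

In particular, for lossless abstractions with $A\ge H^2$ classes, the worst-case effective branching factor in this regime is $A^2/H$.

**Corollary 2.** *Consider rewards $r_t\in[0,1]$ and returns $(1-\gamma)\sum_t\gamma^tr_t$, and put $H=1/\ln(1/\gamma)$. Fix $C$ and $\delta$, let $H$ be large enough, and let $H^{1/C}\le A,B\le H^C$. For all small enough $\varepsilon$, the minimax number of trajectories lies between the two values $(1/\varepsilon)^{H(\ln\beta\pm\delta\ln H)}$.*

*Proof.* For the upper bound, truncate at $d=\lceil H\ln(2/\varepsilon)\rceil$ and use accuracy $\varepsilon/2$. For the lower bound, fix a small $\sigma>0$ and take a hard tree of depth $\lfloor(1-\sigma)H\ln(1/\varepsilon)\rfloor$. Pay its return at every later step. An $\varepsilon$-optimal action is then $\varepsilon^\sigma$-optimal in the tree.

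In both cases the effective horizon is within a constant factor of $H$, so by (2) the value of $\beta$ changes by a constant factor. Now apply Theorem 1 with $2C$ in place of $C$, and use $\ln\beta\le2C\ln H$. □

From here on, $H$ is sufficiently large and $o(1)$ refers to $H\to\infty$. Implied constants may depend on $C$ and $\delta$, except that $O(C)$ means at most an absolute constant times $C$.

## The Lower Bound

By (2) with $j=\lceil2C\rceil$, we have $\kappa\ge H^c$ for some $c=c(C)>0$. Let $S=H^\sigma$, where $0<\sigma<\min\{c,\delta\}/4$.

First suppose that $B\kappa<SA$. Take a deterministic tree in which one uniformly random leaf pays 1 and the others pay 0. With $n$ trajectories, the success probability is at most $1/A+n/A^d$. Thus $n^*\ge A^d/4$, which suffices.

We may therefore assume that $B\kappa\ge SA$. Let $J$ be the largest integer with $\kappa^J<A$, so that $1\le J=O(1)$. Put

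$$k=\lfloor\kappa/S^3\rfloor,\qquad f_i=\frac{\kappa^i}{4A},\qquad Q_i=\frac1{Sk^i}\qquad(1\le i\le J).$$

Equation (1) gives $\prod_if_i\le1/(4H)$.

### Decoy Subtrees

After each outcome, we will mark actions as *live* at a random rate. In a good subtree the rate is always positive. In a decoy it is usually zero, but it has the same low moments.

**Lemma 1.** *For each fixed $m$, there are probability measures $\mu$ on $[S/A,1]$ and $\mu_1,\dots,\mu_J$ on $[0,1]$ with these properties:*

1. *$\mu_i$ gives mass at most $f_i/2$ to $(0,1]$.*
2. *$\mu-\mu_i$ is supported on $[0,mQ_i]$, and it integrates every polynomial of degree less than $m$ to zero.*

*Proof.* Let $\rho_0=S/A$, and note that $\rho_0/Q_i\le\kappa^i/(SA)\le1/S$. Start from the point mass $\nu_{J+1}$ at $\rho_0$. For $i=J,\dots,1$, let $\Lambda_i$ be the signed measure on $\{0,Q_i,\dots,(m-1)Q_i\}$ that agrees with $\nu_{i+1}$ on moments of order less than $m$. Define $\nu_i$ by adding to $\nu_{i+1}$ the negative part of $\Lambda_i$ away from zero. Each $\nu_{i+1}$ is then supported on $[\rho_0,mQ_i]$.

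The mass of $\Lambda_i$ at $rQ_i$ is $\int\ell_r(\rho/Q_i)\,d\nu_{i+1}(\rho)$, where $\ell_r$ is a Lagrange basis polynomial for the points $0,\dots,m-1$. For $r\ge1$, we have $|\ell_r(x)|=O(x)$ on $[0,m]$. By induction, $\nu_i$ has first moment $O(\rho_0)$, and $|\Lambda_i|$ has mass $O(\rho_0/Q_i)=o(1)$ away from zero. In particular, $\Lambda_i$ is positive at zero.

Normalize $\nu_1$ to obtain $\mu$, and normalize $\nu_1-\nu_{i+1}+\Lambda_i$ to obtain $\mu_i$. Both measures are nonnegative, and they have the same total mass. The mass of $\mu_i$ away from zero is $O(\sum_{i'\le i}\rho_0/Q_{i'})=O(f_i/S)$. □

We now define random subtrees of types $0,\dots,J$. A leaf of type $J$ pays 1, and all other leaves pay 0. An internal node has $B$ equally likely outcomes. Independently for each outcome, we draw a rate $\rho$ and make each action live with probability $\rho$. Actions that are not live lead to type 0.

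- At a node of type $J$, rates are drawn from $\mu$ and live actions lead to type $J$. If an outcome has no live action, we make its first action live.
- At a node of type $i-1$, where $1\le i\le J$, rates are drawn from $\mu_i$ and live actions lead to type $i$. If more than $f_iB$ outcomes have a positive rate, we make no action live.

Subtrees are independent given their types. We call the two exceptional rules *corrections*. Since $\rho\ge S/A$ under $\mu$, and $f_iB\ge S/4$, a given node is corrected with probability at most $Be^{-\Omega(S)}$.

**Lemma 2.** *A subtree of type $J$ has value 1. A subtree of type 0 and height $d-1$ has value less than $1-\varepsilon$.*

*Proof.* The first claim is immediate. Let $F_i=\prod_{i<i'\le J}f_{i'}$. We claim that type $i$ at height $j$ satisfies $1-V\ge(1-F_0)^j(1-F_i)$. This holds at leaves. The inductive step is

$$(1-f_i)(1-F_0)+f_i(1-F_i)=1-F_{i-1}-F_0(1-f_i)\ge(1-F_0)(1-F_{i-1}).$$

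Finally, $(1-F_0)^d\ge e^{-d/(2H)}=\sqrt\varepsilon>\varepsilon$. □

### Indistinguishability

The *advantage* between two interactive systems is the largest difference in acceptance probability that a planner can achieve with a given number of visits. The next lemma is known in cryptography (Maurer, Pietrzak, and Renner 2007; Lanzenberger and Maurer 2020). We include its short proof.

**Lemma 3.** *Suppose that two finite systems have advantage at most $\eta$ under $n$ visits. Then each is a mixture of two systems with weights $1-\eta$ and $\eta$, where the components of weight $1-\eta$ behave identically for $n$ visits.*

*Proof.* Let $p_0(\tau)$ and $p_1(\tau)$ be the probabilities of the answers in a transcript $\tau$, given its queries. Put $u=\min\{p_0,p_1\}$ on transcripts of $n$ visits. Extend $u$ backward by $u(\tau)=\min_x\sum_yu(\tau xy)$, where $x$ is a query and $y$ an answer. Then $u\le\min\{p_0,p_1\}$ and $u(\emptyset)\ge1-\eta$.

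Put $c(\emptyset)=1-\eta$ and $c(\tau xy)=c(\tau)u(\tau xy)/\sum_{y'}u(\tau xy')$, with $0/0=0$. By induction $c\le u$. Thus $c$ is a common component of weight $1-\eta$. After $n$ visits, continue it with the conditional probabilities of the respective system. □

Let $n_0=k^{-J}$. Set $n_{j+1}=kn_j$ if $n_j<H$, and $n_{j+1}=(Bk/2)n_j$ otherwise. Let $\eta_i=(2AB)^{-i-1}$.

**Lemma 4.** *For a large enough constant $m$, types $i$ and $J$ at height $j$ have advantage at most $\eta_i$ under fewer than $n_jk^i$ visits.*

*Proof.* At height 0 no visit is allowed, and the case $i=J$ is trivial. Assume the claim at height $j$. We compare types $i-1$ and $J$ at height $j+1$, under fewer than $n_{j+1}k^{i-1}$ visits.

Each outcome occurs fewer than $n_jk^i$ times. This is certain if $n_j<H$, and otherwise it fails with probability at most $Be^{-H/6}$. We also remove the corrections at the top node, at a cost of $Be^{-\Omega(S)}$. The subtrees below different outcomes are now independent. Changing them one at a time, we see that the advantage is at most $B$ times the advantage for a single outcome.

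For a single outcome, first replace the live subtrees of type $i$ by subtrees of type $J$. This costs at most $A\eta_i$. The only remaining difference is the distribution of $\rho$.

Apply Lemma 3 to types 0 and $J$, with $\eta=1/A$. Call an action *exposed* if its subtree uses the component of weight $\eta$. Exposure is independent of $\rho$ and of which actions are live. To simulate the planner, we need to know whether an action is live only if it is exposed or is visited at least $n_j$ times. So the simulation needs only $K$ independent Bernoulli$(\rho)$ bits, where $K=k^i+\mathrm{Bin}(A,1/A)$.

Its acceptance probability is a polynomial $\phi(\rho)$ with

$$\frac{|\phi^{(m)}(\rho)|}{m!}\le2^m\,\mathbb E\binom Km\le(4k^i)^m.$$

By Taylor's theorem and Lemma 1, changing $\mu$ to $\mu_i$ costs at most $2(4k^imQ_i)^m=2(4m/S)^m$. The total advantage is therefore at most

$$AB\eta_i+2B(4m/S)^m+Be^{-\Omega(S)}.$$

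The first term is $\eta_{i-1}/2$. The rest is smaller when $m$ is a large enough constant. □

*Proof of the lower bound in Theorem 1.* Let one uniformly random first action lead to type $J$, and let the others lead to type 0. By Lemma 2, only that action is $\varepsilon$-optimal. Compare this tree with the one in which all first actions lead to type 0. By Lemma 4, a planner with fewer than $n_{d-1}$ trajectories succeeds with probability at most $1/A+\eta_0<3/4$.

Only $O(1)$ indices have $n_j<H$. Hence $n_{d-1}\ge(Bk/2)^dH^{-O(1)}\ge(\beta H^{-\delta})^d$. □

## A Matching Search Algorithm

### Weighted Trees

We first remove the sampling noise. A *weighted tree* has leaf values in $[0,1]$ and at most $2B$ outcomes per node. The weights $P(o\mid s)$ are at most $1/B$ and sum to at most 1. A number is *certified* at $s$ if we hold a policy whose value at $s$ is at least that number. Maxima over actions and weighted sums over outcomes preserve certification.

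We charge procedures as follows. Reading a leaf costs 1. A *pass* at an internal node reads the weights and runs a separate program for each outcome $o$. This program makes adaptive calls to procedures at the children $(s,o,a)$. If each program has total cost at most $T\ge1$, the pass costs $4BT$. The costs of successive passes add.

**Lemma 5.** *Let $d\le d'\le2d$. Suppose that on every weighted tree of depth $d'$, a procedure of cost $T\le H^{O(d)}$ certifies a value within $\varepsilon/2$ of optimal with probability $7/8$. Then $TH^{o(d)}$ trajectories suffice to find an $\varepsilon$-optimal policy and first action with probability $3/4$.*

*Proof.* Pad the given tree to depth $d'$. Let $\tau=\varepsilon/(32Bd)$ and $n=\lceil d^2/\tau^2\rceil$. When a node is first read, estimate its outcome probabilities or its mean return from $n$ visits. Subtract $\tau$ and truncate at zero. Split an outcome with estimate $\hat P$ into $\lceil B\hat P\rceil$ copies of equal weight, and assign its visits to the copies at random.

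We may regard the estimates at all nodes as drawn in advance. By Hoeffding's inequality, with probability $1-o(1)$ they are all lower bounds with error at most $2\tau$. Certified values are then valid in the given tree, and the optimal value falls by at most $\varepsilon/4$.

Next, put $z(\text{root})=1$ and $z(s,o,a)=z(s)\max\{1,1/(BP(o\mid s))\}$. Under any policy, the weighted sum of $z$ grows by a factor of at most 3 per level. We delete outcomes whose children have $z>Z:=4\cdot3^{d'}/\varepsilon$. By Markov's inequality, this loses at most another $\varepsilon/4$.

Give a procedure of cost $T'$ at $s$ an allowance of $nT'Z/z(s)$ visits. In a pass, each visit advances the program of whichever outcome occurs. Suppose that these programs have cost $T'$. After reading the weights, the pass has at least $3BnT'Z/z(s)$ visits left. In expectation, each program thus receives at least three times its own allowance, up to rounding. It runs short with probability $e^{-\Omega(n)}$. At most $T$ programs are run in all, so all of them finish with probability $1-o(1)$.

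Finally, $nZ=H^{o(d)}$. We take the policy and first action from the copy of the start state with the largest certified value. □

### Stages and Blocks

Fix a large integer $h$, depending on $C$ and $\delta$. Put

$$\Gamma=H^{1/h},\qquad\alpha=\lceil\log_\Gamma A\rceil,\qquad b=\lfloor\log_\Gamma B\rfloor,\qquad v=\max\{\log_\Gamma\kappa+1,\ \alpha-b\}.$$

Then $\alpha$ and $v$ are at most $O(C)h$, and $B\Gamma^v\le\beta\Gamma^2$. Taking logarithms in (1) gives

$$\sum_{j\ge1}(\alpha-jv)_+\le h.\tag{3}$$

Let $L=h^2$ and $w=L\alpha$. Let $D$ be the largest multiple of $L$ not exceeding $H/\ln H$. The main step is to refine an estimate in a tree of depth $D$.

**Theorem 2.** *Consider a weighted tree of depth $D$. Suppose that each leaf has an estimate $y_0$, and that the values backed up from these estimates are known at all nodes. Suppose also that each leaf value lies in $[y_0,y_0+R]$ for a known $R$, and can be obtained at cost $T$. Then at cost $T(\beta\Gamma^{O(C)})^D$ we can certify a root value whose expected shortfall is at most $2e^{-h}R$.*

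We measure values in units of $R$. Cut the tree into *blocks* of $L$ levels. At each node on a block boundary we will define nondecreasing certified values $y_t$, indexed by an integer *stage* $t$. Stage $t$ has cost proportional to $\Gamma^t$. For $t\le0$, $y_t$ is the known backed-up estimate. At leaves, $y_t=V$ for $t\ge1$. All random choices are drawn in advance, so every value is defined whether or not it is ever computed.

Exhaustive search can afford to evaluate all $A$ actions only at stage $t-\alpha$. It therefore falls behind by $\alpha$ stages per level. Our aim is to fall behind by only $v+O(C)$.

Fix a block with top node $s_0$, and condition on the sequences at its bottom nodes. We use the following notation.

- $W_t(s)$ and $W_t(s,o)$ are the exact expectimax values in the block when the bottom values are $y_t$.
- $a^*$ is a fixed optimal action for $V$ at $(s,o)$. A *path* is a route through the block that uses these actions. Its weight is the product of its outcome weights.
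- $\langle f\rangle_s$ is the weighted sum of $f$ over the paths from $s$, and $\langle f\rangle=\langle f\rangle_{s_0}$. Values inside the brackets refer to the bottom node.

For $i=1,\dots,h-1$, let $\lambda_i=\Gamma^{-i}$. At every boundary node, define the *paced* sequence

$$y^i_t=\min_{\sigma\ge0}(y_{t-\sigma}+\lambda_i\sigma)=\min\{y_t,\ y^i_{t-1}+\lambda_i\}.\tag{4}$$

We run two searches in each block. The first follows gradual improvements, and the second follows sudden ones.

### The Tracking Search

This search computes values $g_t$. They equal $y_t$ at the bottom and $W_0$ for $t\le0$, and they satisfy $g_t(s)=\sum_oP(o\mid s)g_t(s,o)$.

At $(s,o)$, write $Y_t=\max_ag_t(s,o,a)$. At stage $t$ we evaluate every action through stage $t-\alpha$. We also draw $\lceil\Gamma\rceil$ actions independently from a distribution $\pi_t$ and evaluate them at stage $t$. Then $g_t(s,o)$ is the largest value obtained so far.

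Let $m_t(a)$ be the probability that all the drawn actions are worse than $a$ at stage $t$. Let $\theta=w/\Gamma$ and $c_t=\min\{1,(Y_t-Y_{t-\alpha})/\theta\}$. We take $\pi_1,\dots,\pi_\alpha$ to be uniform, and set

$$\pi_{t+\alpha}(a)\propto\pi_t(a)\,(1+c_tm_t(a)).$$

All the quantities in this update are known by stage $t+\alpha$.

**Lemma 6.** *We have $g_t(s_0)\ge W_{t-w}(s_0)$. For each $i$, we have $\mathbb E\sum_t(\langle y^i_t\rangle-g_t(s_0))_+=o(1)$.*

*Proof.* The first claim holds at every position in the block, since $g_t(s,o)\ge Y_{t-\alpha}$.

The sum $\sum_a\pi_t(a)m_t(a)$ is the probability that one extra draw beats all the others, so it is at most $1/\Gamma$. Compare the unnormalized weight of $a^*$ with the total weight, using $\ln(1+x)\ge x/2$ on $[0,1]$. Within each residue class of stages modulo $\alpha$, this gives

$$\sum_tc_tm_t(a^*)\le2\ln A+\frac2\Gamma\sum_tc_t\le2\ln A+\frac2{\Gamma\theta}.$$

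The local loss $(g_t(s,o,a^*)-g_t(s,o))_+$ is at most $Y_t-Y_{t-\alpha}$, and it is positive with probability at most $m_t(a^*)$. Truncated at $\theta$, these losses thus have expected sum at most $2\alpha(\theta\ln A+1/\Gamma)=o(1)$.

By (4) and the first claim, the shortfall $\langle y^i_t\rangle_{(s,o,a^*)}-g_t(s,o)$ never exceeds $w\lambda_i\le\theta$. So its positive part is at most the positive part of the shortfall at $(s,o,a^*)$, plus the truncated local loss. Sum over the $L$ levels. □

### The Filtering Search

This search is given a *list* $\mathcal T$ of stages, which is a union of at most $h$ windows $[t-w,t]$. For $t\in\mathcal T$ it computes values $x_t$. They equal $y_t$ at the bottom and satisfy $x_t(s)=\sum_oP(o\mid s)x_t(s,o)$.

Let $\varrho=1+1/\ln H$. At $(s,o)$, a *threshold* for stage $t'$ is either $-\infty$ or a number $W_{t'-w}(s,o)+\varrho^r/H$, where $r\ge0$ is an integer and $\varrho^r\le H$. A *pattern* for $t$ picks a threshold for every $t'\le t$ in $\mathcal T$. There are $(\ln H)^{O(1)}$ patterns. For each of them we run $\lceil\Gamma^3\rceil$ independent copies of the following trial.

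1. Draw an action $a$ uniformly.
2. In increasing order of $t'$, test whether $x_{t'}(s,o,a)$ reaches its threshold. Charge $\Gamma^{t'}$ for each test, and stop testing at the first failure.
3. If all tests pass, the trial succeeds. Otherwise, return to step 1 if the total charge is at most $\Gamma^t$.

Let $x_t(s,o)$ be the largest of $W_{t-w}(s,o)$ and all the values found at stages up to $t$. It depends on the list only through $\mathcal T\cap(-\infty,t]$.

The difficulty of passing the tests will be measured by a queue. A *backlog* is a sequence $q_t=(q_{t-1}+r_t-1)_+$ that starts at zero, where the $r_t$ are nonnegative integers with sum at most $\alpha$. The next lemma is the place where (1) enters the upper bound.

**Lemma 7.** *Let $X_t$ be the sum of $L$ backlogs. Let $I_1,\dots,I_{h-1}$ be intervals of stages, and let $G_t$ be the number of them that contain $t$. Suppose that whenever $G_t\ge1$, we have $X_t\ge1$, and either $G_t\le X_t+1$ or some backlog exceeds $b$ at $t$. Then $\sum_i|I_i|\le L(hv+3\alpha)$.*

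*Proof.* Call a backlog busy at $t$ if $q_{t-1}+r_t\ge1$. It is busy at no more than $\alpha$ stages, and it is zero at all others. On a maximal busy run with start $u$ and length $\ell$, we have $q_t\le u+\ell-1-t$.

Let $F(x)=\sum_{j\ge1}(\alpha-jx)_+$. The continuous function $xF(x)$ is nonincreasing, since its derivative is $n(\alpha-(n+1)x)$ with $n=\lfloor\alpha/x\rfloor$. By (3), it follows that $F(hv/g)\le g$ for $1\le g\le h$.

Consider a maximal interval on which $G_t=g+1\ge2$, and number its stages $0,\dots,p-1$. Discard the parts of runs before stage 0. Let $U(t)$ be the total length of the runs that start by $t$, and let $\varphi=hv/(g\alpha)$. We show by induction that

$$t+1\le\varphi\,U(t)\qquad(-1\le t<p).$$

This holds for $t=-1$. If some backlog exceeds $b$ at $t$, then its run satisfies

$$t+1\le u+\ell-b\le\varphi U(u-1)+\varphi\ell\le\varphi U(t),$$

because $\varphi\alpha\ge\alpha-b$ and $\ell\le\alpha$.

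Otherwise $X_t\ge g$. List the runs that contain $t$ as $(u_j,\ell_j)$, $j=1,\dots,n$, in order of their starts. Then $\sum_j(u_j+\ell_j-1-t)\ge g$. The inductive hypothesis gives $u_j\le\varphi(U(t)-\sum_{j'\ge j}\ell_{j'})$. Hence

$$n\,(t+1-\varphi U(t))\le\sum_j\ell_j(1-j\varphi)-g\le F(hv/g)-g\le0.$$

Runs that start by $p-1-\alpha$ lie inside the interval. Thus $gp$ is at most $g\alpha$ plus $hv/\alpha$ times the total busy time in the interval. There are at most $2h$ such intervals, and the total busy time is at most $L\alpha$. Therefore $\sum_t(G_t-1)_+\le Lhv+2h^2\alpha$. Finally, $G_t\ge1$ at no more than $L\alpha$ stages. □

**Lemma 8.** *Let $t_1,\dots,t_{h-1}$ be any stages, and let $\mathcal T=\bigcup_i[t_i-w,t_i]$. Then*

$$\mathbb E\sum_i\frac{(\langle y^i_{t_i}\rangle-x_{t_i}(s_0))_+}{\lambda_i}\le L(hv+4\alpha).$$

*Proof.* **Hits.** Fix $(s,o)$ and condition on the values at its children. At each stage in $\mathcal T$, choose the largest threshold that $a^*$ reaches. Let $\mathcal A_t$ be the set of actions that reach all these thresholds through stage $t$. It contains $a^*$. Put

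$$e_t=\lceil\log_\Gamma|\mathcal A_t|\rceil,\qquad q_t=\max_{t'\le t}\,(e_{t'}-e_t-(t-t')).$$

Then $q_t$ is a backlog, with $r_t=e_{t-1}-e_t$.

Say that there is a *hit* at $t$ if a trial for this pattern succeeds. One draw passes with probability $p=|\mathcal A_t|/A$. Its expected charge is

$$c=\sum_{t'\in\mathcal T,\ t'\le t}\frac{|\mathcal A_{t'-1}|}A\,\Gamma^{t'}\le|\mathcal T|\,p\,\Gamma^{t+q_t+2}.$$

Suppose that $j-1\le\min\{1/(4p),\Gamma^t/(4c)\}$. By the union bound and Markov's inequality, a trial reaches its $j$-th draw with probability at least $1/2$. So a trial succeeds with probability at least $\frac18\min\{1,p\Gamma^t/c\}$, and

$$\Pr(\text{hit at }t)\ge1-\exp\!\big(-\Gamma^{1-q_t}/(8|\mathcal T|)\big).\tag{5}$$

After a hit, the spacing of the thresholds gives, for any $f\le W_{t-w}(s,o)$,

$$x_t(s,o,a^*)-f\le\varrho\,(x_t(s,o)-f)+1/H.\tag{6}$$

**Regular paths.** Let $u_t(s)=x_t(s)-\langle y_{t-w}\rangle_s\ge0$. Fix $s$, a stage $t\in\mathcal T$ and an integer $q\le b$. Sort the outcomes of $s$ with $q_t=q$ by decreasing $u_t(s,o,a^*)$. The *head* of this class is its shortest prefix of weight at least $1/\ln H$, or the whole class if there is no such prefix.

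We mark outcomes as exceptional in three ways. First, we mark every head. Second, we mark the whole class if the outcomes in its head that have hits weigh less than $\Gamma^{-q}/(4\ln H)$. Third, we mark outcomes with $q_t=0$ and no hit.

The marked outcomes have expected weight $o(1)$. Indeed, a head weighs at most $1/\ln H+1/B$. Hits at different outcomes are independent. By (5), each has probability at least $\bar p$, where $\bar p\ge\Gamma^{-q}/2$ and $B\bar p\ge H^{\Omega(1)}$. The last bound uses $\Gamma^q\le B$. Since all weights are at most $1/B$, Chebyshev's inequality shows that the second rule adds anything with probability at most $4\ln H/(B\bar p)$. The third rule is covered by (5).

Call a path *regular* if none of its outcomes is marked at any stage of $\mathcal T$. The irregular paths have expected weight $o(1)$.

If $o$ is unmarked and $q_t\le b$, then applying (6) to the hits in its head gives

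$$u_t(s,o,a^*)\le8(\ln H)\,\Gamma^{q_t}u_t(s)+1/H.$$

Let $X_t$ be the sum of the $L$ backlogs along a path. On a regular path where no backlog exceeds $b$ at $t$, we obtain

$$y_t-y_{t-w}\le(8\ln H)^L\,\Gamma^{X_t}\,(u_t(s_0)+L/H).\tag{7}$$

**The loss for one index.** Call $i$ *active* if $x_{t_i}(s_0)<\langle y^i_{t_i}\rangle$. Fix an active $i$ and write $t=t_i$. On each path, let $t^\circ$ be the last stage up to $t$ at which $X$ vanishes. At most $w$ stages have $X>0$, so $t^\circ\ge t-w$.

For a node $s$ at height $\ell$ in the block and any $t'\in[t-w,t]$, we claim that

$$\big\langle\mathbb 1[\text{regular},\ t^\circ\le t']\,(y_{t^\circ}-y_{t-2w})\big\rangle_s\le\varrho^\ell\big(x_{t'}(s)-\langle y_{t-2w}\rangle_s+\ell/H\big).\tag{8}$$

Here regularity and $t^\circ$ refer to the whole path from $s_0$. At the bottom, (8) follows from monotonicity. For an outcome $o$ of $s$, let $t''$ be its last hit in $[t-w,t']$. Every path through $o$ that is counted on the left has a hit at $t^\circ$, so it has $t^\circ\le t''$. Apply (8) to the child at stage $t''$, and then apply (6). If there is no such hit, the outcome contributes zero on the left and a nonnegative amount on the right. Summing over outcomes proves (8).

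Since $i$ is active, (4) gives $x_t(s_0)-\langle y_{t-2w}\rangle\le2w\lambda_i$. Also $\varrho^L=1+o(1)$ and $1/H=o(\lambda_i)$. So at $s_0$ and $t'=t$, the right side of (8) is at most $x_t(s_0)-\langle y_{t-2w}\rangle+\lambda_i$.

On a regular path, let $\sigma_i\ge0$ be the least integer with $y_{t-\sigma_i}\le y_{t^\circ}+\lambda_i$. Use $\sigma=\sigma_i$ in (4) on regular paths, and $\sigma=2w$ on the others. This gives

$$\frac{\langle y^i_t\rangle-x_t(s_0)}{\lambda_i}\le2+\langle\mathbb 1[\text{regular}]\,\sigma_i\rangle+2w\,\langle\mathbb 1[\text{irregular}]\rangle.\tag{9}$$

**Summing over indices.** Fix a regular path. Let $I_i=(t_i-\sigma_i,t_i]$ for active $i$, and let the other intervals be empty. Any $t'\in I_i$ is later than the corresponding $t^\circ$, so $X_{t'}\ge1$. It also satisfies

$$y_{t'}-y_{t'-w}>\lambda_i\qquad\text{and}\qquad u_{t'}(s_0)\le2w\lambda_i.$$

The first bound follows from the choice of $\sigma_i$. The second follows from $x_{t'}(s_0)\le x_{t_i}(s_0)<\langle y^i_{t_i}\rangle$ and (4).

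Suppose that $t'\in I_i\cap I_{i'}$ and that no backlog exceeds $b$ at $t'$. Then (7) gives $\lambda_{i'}<\Gamma^{X_{t'}+1}\lambda_i$, so $i-i'\le X_{t'}$. Thus at most $X_{t'}+1$ intervals contain $t'$. By Lemma 7, the active indices satisfy $\sum_i\sigma_i\le L(hv+3\alpha)$. Now sum (9) over active $i$ and take expectations. □

### Choosing the Lists

Lemma 8 protects any one choice of $h-1$ stages. The top of the block must find the stages that matter, using only what it has already computed.

Call stage $t$ *$i$-tight* if $y^i_t(s_0)=y_t(s_0)$. Let $\omega(t)=e^{ht/D}$. The *load* of an $i$-tight stage is

$$M_i(t)=\lambda_i\sum_{t'}\omega(t'),$$

where $t'$ ranges over the stages strictly between $t$ and the next $i$-tight stage. Other stages have load zero.

For $t\ge1$, let $\nu_{i,t}$ be the uniform mixture of four distributions:

- the point mass at 0;
- the point mass at $t$;
- the point mass at the last $i$-tight stage before $t$;
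- the distribution proportional to $M_i$ on the earlier $i$-tight stages, or the point mass at 0 if their loads all vanish.

This mixture is determined by $y_0(s_0),\dots,y_{t-1}(s_0)$. To draw a list at stage $t$, sample one stage independently from each $\nu_{i,t}$. Take the windows that end at these stages, together with the window that ends at $t$.

We run $\lceil\Gamma\rceil$ independent filtering searches on such lists. We then define $y_t(s_0)$ as the largest of their outputs $x_t(s_0)$, of $g_t(s_0)$, and of $y_{t-1}(s_0)$. This completes the algorithm for Theorem 2.

*Proof of Theorem 2.* By Lemma 6, $y_t=V$ at every boundary node once $t>D\alpha$. Let $\zeta=e^{h/D}-1$, and define

$$\Phi_i(s)=\sum_t\omega(t)\big(y^i_t(s)-y^i_{t-1}(s)\big)=\zeta\sum_{t\in\mathbb Z}\omega(t)\big(V(s)-y^i_t(s)\big).$$

Let $\Phi$ be the average of the $\Phi_i$. Each sequence rises by at most 1, so $y_{t-\lceil1/\lambda_i\rceil}\le y^i_t\le y_t$. Since $1/\lambda_i=o(D)$, the $\Phi_i$ agree up to a factor $1+o(1)$. They are $O(1)$ everywhere, and at most $1+o(1)$ at leaves.

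Within a block, put $\Delta_i(t)=(\langle y^i_t\rangle-y_t(s_0))_+$. This is at most $w\lambda_i$, and it vanishes unless $1\le t\le D\alpha$. At a stage that is not $i$-tight, $y^i(s_0)$ rises by exactly $\lambda_i$, while $\langle y^i\rangle$ rises by at most $\lambda_i$. Their difference is thus bounded by its value at the preceding $i$-tight stage. Since $V(s_0)=\langle V\rangle$, we get

$$\Phi_i(s_0)-\langle\Phi_i\rangle\le\zeta\sum_t\omega(t)\Delta_i(t)+\zeta\sum_tM_i(t)\frac{\Delta_i(t)}{\lambda_i}.\tag{10}$$

By Lemma 6, the first sum has expectation $o(1)$.

To bound the second sum, call the run of the block *good* if the following holds for every $t\ge1$: a fresh filtering search, on a list drawn by the rule for stage $t$, exceeds $y_t(s_0)$ with probability at most $\Gamma^{-1/2}$. The algorithm takes the best of $\lceil\Gamma\rceil$ such searches. So the run is good except with probability at most $D\alpha e^{-\sqrt\Gamma}=o(\zeta)$.

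Fix a good run and let $\Phi^*=\max_i\Phi_i(s_0)$. We have $\sum_tM_i(t)\le\Phi^*$, and we may assume that $\Phi^*>0$. For the analysis only, draw each $t_i$ independently with probabilities $M_i(t)/\Phi^*$, placing the remaining probability at 0. Run a fresh filtering search on $\bigcup_i[t_i-w,t_i]$.

Given $t_i=t\ge1$, the part of this list up to $t$ is determined by the numbers $\min\{t_j,t\}$. The distribution of each such number is at most $4\nu_{j,t}$. Hence $x_{t_i}(s_0)>y_{t_i}(s_0)$ with probability at most $4^h\Gamma^{-1/2}=o(1)$. Lemma 8 now gives

$$\sum_i\sum_t\frac{M_i(t)}{\Phi^*}\,\frac{\Delta_i(t)}{\lambda_i}\le L(hv+4\alpha)+o(1).$$

Let $v'=(hv+4\alpha)/(h-1)+1=v+O(C)$. Averaging (10) over $i$ and taking expectations, we obtain

$$(1-\zeta Lv')\,\mathbb E\,\Phi(s_0)\le\mathbb E\langle\Phi\rangle+o(\zeta).$$

Over $D/L$ blocks, this yields $\mathbb E\,\Phi(\text{root})\le(1+o(1))e^{hv'}$. Take $N=\lceil(v'+1)D\rceil$. At the root,

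$$\mathbb E[V-y_N]\le\mathbb E\,\Phi/\omega(N)\le2e^{-h}.$$

It remains to count the cost. Suppose that a search through stage $t$ costs $c\Gamma^t$ at each child. A filtering trial then costs at most $3c\Gamma^t$. Computing the values $W_{t-w}$ exhaustively costs $O(c\Gamma^t)$ per outcome, since $A^L\le\Gamma^w$. Tracking costs $O(c\Gamma^{t+1})$ per outcome, since $A\le\Gamma^\alpha$. So each level multiplies the cost by at most $4B\Gamma^3(\ln H)^{O(1)}\le B\Gamma^4$.

The repetitions at the top of a block add a factor of at most $\Gamma^2$. The total cost is at most $T(B\Gamma^5)^D\Gamma^N\le T(\beta\Gamma^{O(C)})^D$. □

### Arbitrary Accuracy

*Proof of the upper bound in Theorem 1.* Let $d'$ be $d$ rounded up to a multiple of $D$. At heights divisible by $D$, we define a procedure $\mathrm{Solve}(s,\xi)$ that certifies a value within $\xi$ of $V(s)$ with probability at least $1/2$. At a leaf it reads the value. If $\xi\ge1$, it returns 0.

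Otherwise, let $\xi'=\xi/(1+16e^{-h})$. Consider the descendants $D$ levels below $s$, of which there are at most $(2AB)^D$. The *coarse* value of a descendant is the best of $n=\lceil\log_2(8(2AB)^D)\rceil$ runs of Solve at accuracy $2\xi'$. Its *fine* value is defined in the same way at accuracy $\xi'$. With probability at least $3/4$, all these values meet their accuracies.

Compute all the coarse values and back them up. Then apply Theorem 2 with $R=2\xi'$. Use the coarse values as $y_0$, and use the fine values, clipped to $[y_0,y_0+R]$, as leaf values. Fine values are computed only when requested. By Markov's inequality, the additional shortfall is at most $16e^{-h}\xi'$ with probability at least $3/4$. So the total error is at most $\xi$ with probability at least $1/2$.

Let $T_j(\xi)$ be the cost at height $jD$, and let $K=(\beta\Gamma^{O(C)})^D$ be the factor in Theorem 2. Then

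$$T_j(\xi)\le n(4AB)^D\,T_{j-1}(2\xi')+nK\,T_{j-1}(\xi').$$

Choose $r$ so that $2^r=(4AB)^D$. By induction, for $\xi<2$,

$$T_j(\xi)\le\big(2nK(1+16e^{-h})^r\big)^j\,(2/\xi)^r.$$

Since $he^{-h}\le1$, the first factor is $(\beta\Gamma^{O(C)})^{jD}$. Since $D\le H/\ln H$, the second factor is $e^{O(d)}$ at $\xi=\varepsilon/2$. Also $d'=(1+o(1))d$.

Take the best of three runs at the root and apply Lemma 5. The number of trajectories is $(\beta H^{O(C)/h+o(1)})^d$. Choosing $h$ large enough completes the proof. □

## Related Work

Our question comes from the branching factor bounds of Hostetler, Fern, and Dietterich (2014), who later extended their analysis to adaptive abstractions (2017). The closest upper bounds are those for BRUE (Feldman and Domshlak 2014) and MDP-GapE (Jonsson et al. 2020). Both scale with $(AB)^d$ in the worst case, and unlike ours they also adapt to action gaps. For extensive-form games, Bai et al. (2022) and Fiegel et al. (2023) give bounds that are linear in the size of the tree. These are optimal over all trees of a given size, which leaves open the cost for given $A$, $B$ and $d$.

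Other assumptions lead to different problems. Sparse sampling (Kearns, Mansour, and Ng 2002), TrailBlazer (Grill, Valko, and Munos 2016) and the method of Beck et al. (2023) restart the simulator at interior states, so our lower bound does not apply to them. Nor does it apply when a small policy class is known to contain an optimal policy (Kearns, Mansour, and Ng 1999). This happens, for example, if each abstract state has the same optimal action after every history.

Several of our tools are borrowed. Priors with matching moments are standard in functional estimation (Lepski, Nemirovski, and Spokoiny 1999; Wu and Yang 2019). The filtering search is related to successive halving (Karnin, Koren, and Somekh 2013) and Hyperband (Li et al. 2018). The tracking search uses multiplicative weights (Littlestone and Warmuth 1994). Backlogs follow the queueing recursion of Lindley (1952), and the use of coarse values as a baseline for fine ones follows multilevel Monte Carlo (Giles 2008).

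## Summary

We have determined the effective branching factor of trajectory sampling, up to a factor $H^{o(1)}$, when the numbers of actions and outcomes are polynomially related to the effective horizon $H$. It is $\max\{A,B\kappa\}$, with $\kappa$ given by (1). In this regime, reducing the number of abstract states lowers the worst-case effective branching factor proportionally until $A/\kappa$ states remain. Beyond that point, action branching alone determines the rate.
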